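# The Realizability of Update Operators in Epistemic Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which epistemic spaces admit a Katsuno–Mendelzon (KM) update operator. The signature is finite, every formula is a possible input, and the space has a consistent state. Under these assumptions we characterize the spaces exactly. Whenever update is realizable, it is realized by a *hierarchical* operator, which is built from nested cycles of worlds. Hierarchical operators are precisely the deterministic KM updates that satisfy the first Darwiche–Pearl postulate. Each of them is forced, on a sublanguage, by some space over a larger signature. In particular, with five or more atoms there are spaces that admit an update but no update based on a symmetric distance.

## 1 Introduction

An agent with limited means of representation cannot hold every belief set. Epistemic spaces (Schwind, Konieczny, and Pino Pérez 2022) model this by fixing the states that the agent can occupy. Sauerwald and Thimm (2024) determined the spaces in which AGM revision and AGM contraction are *realizable*, that is, in which such an operator exists. They also showed that one global linear order on the worlds always suffices to construct it.

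We study this question for update (Katsuno and Mendelzon 1991), the standard account of belief change in a changing world. Update has an obstacle that revision and contraction do not have. Each AGM postulate concerns a single prior state, but the KM postulates require a world to evolve in the same way in all states that consider it possible. The successors of the worlds must therefore be chosen once, and this choice must keep every state inside the space.

We assume a finite signature, unrestricted inputs, and at least one consistent state. The contributions are as follows.

- **[Realizability of Update]** We characterize the spaces that admit a KM update (Theorem 5). If success, inertia, consistency and monotonicity can be satisfied together, then so can all eight KM postulates.
- **[Canonical Operators]** Hierarchical updates exist whenever any update does (Theorem 10), and two further postulates axiomatize them (Proposition 11). Each is forced on a sublanguage by a suitable space (Theorem 12).
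- **[Realizability of Distance-Based Update]** An update based on a symmetric distance exists exactly when a hierarchy with cycles of length two can be used (Theorem 14). Both realizability problems are decidable in polynomial time from an explicit list of the model sets (Corollary 15).
- **[Separation from Revision]** With at least five atoms, the conditions for linear update, distance-based update, KM update and AGM revision are successively strictly weaker (Proposition 17). As the signature grows, a vanishing fraction of the families of belief sets that admit revision also admit update (Proposition 18).

Section 7 discusses earlier work. All proofs are in the supplementary material.

## 2 Propositional Logic, Orders and Retractions

Let $\mathcal L$ be the propositional language over a finite non-empty signature $\Sigma$. Let $\Omega$ be its set of interpretations, or *worlds*, and put $n=|\Omega|$. We write $[\![\alpha]\!]$ for the models of $\alpha$, and $\varphi_S$ for a formula with model set $S$. For a total preorder $\le$, the set of least elements of $S$ is $\min(S,\le)$.

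Let $X$ be a finite set. A *retraction onto* $S\subseteq X$ is a map $X\to S$ that fixes each element of $S$. For $A\subseteq X$ and $x\in X$, the map $[A\to x]$ sends all of $A$ to $x$ and fixes everything else. A *monoid on* $X$ is a set of maps $X\to X$ that contains the identity and is closed under composition.

## 3 Epistemic Spaces, Revision and Update

**Definition 1** (Schwind et al. 2022, as adapted by Sauerwald and Thimm 2024). An *epistemic space* $\mathbb E=\langle\mathcal E,\mathrm{Bel}\rangle$ consists of a non-empty set $\mathcal E$ of states and a map $\mathrm{Bel}$ from states to deductively closed subsets of $\mathcal L$. A *belief change operator for* $\mathbb E$ is a map $\mathcal E\times\mathcal L\to\mathcal E$.

We write $[\![\Psi]\!]$ for the models of $\mathrm{Bel}(\Psi)$. A set of worlds is *available* if it equals $[\![\Psi]\!]$ for some state $\Psi$. The space is *proper* if some non-empty set is available. A map $f:\Omega\to\Omega$ *preserves* $\mathbb E$ if $f(M)$ is available whenever $M$ is. The maps that preserve $\mathbb E$ form a monoid.

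**AGM Revision in Epistemic Spaces.** The only fact about revision that we need is the following.

**Theorem 2** (Sauerwald and Thimm 2024). *AGM revision is realizable in $\mathbb E$ if and only if:*

- **(ZR1)** *Every singleton is available.*
- **(ZR2)** *Every subset of an available set is available.*

**KM Update in Epistemic Spaces.** We impose the postulates of Katsuno and Mendelzon (1991) on the beliefs of the states.

**Definition 3.** A belief change operator $\diamond$ for $\mathbb E$ is a *KM update operator* if the following hold for all states and formulas:

- **(U1)** $[\![\Psi\diamond\alpha]\!]\subseteq[\![\alpha]\!]$.
- **(U2)** If $[\![\Psi]\!]\subseteq[\![\alpha]\!]$, then $[\![\Psi\diamond\alpha]\!]=[\![\Psi]\!]$.
- **(U3)** If $[\![\Psi]\!]$ and $[\![\alpha]\!]$ are non-empty, then so is $[\![\Psi\diamond\alpha]\!]$.
- **(U4)** If $[\![\Psi]\!]=[\![\Phi]\!]$ and $\alpha\equiv\beta$, then $[\![\Psi\diamond\alpha]\!]=[\![\Phi\diamond\beta]\!]$.
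- **(U5)** $[\![\Psi\diamond\alpha]\!]\cap[\![\beta]\!]\subseteq[\![\Psi\diamond(\alpha\land\beta)]\!]$.
- **(U6)** If $[\![\Psi\diamond\alpha]\!]\subseteq[\![\beta]\!]$ and $[\![\Psi\diamond\beta]\!]\subseteq[\![\alpha]\!]$, then $[\![\Psi\diamond\alpha]\!]=[\![\Psi\diamond\beta]\!]$.
- **(U7)** If $[\![\Psi]\!]$ is a singleton, then $[\![\Psi\diamond\alpha]\!]\cap[\![\Psi\diamond\beta]\!]\subseteq[\![\Psi\diamond(\alpha\lor\beta)]\!]$.
- **(U8)** If $[\![\Psi]\!]=[\![\Phi_1]\!]\cup[\![\Phi_2]\!]$, then $[\![\Psi\diamond\alpha]\!]=[\![\Phi_1\diamond\alpha]\!]\cup[\![\Phi_2\diamond\alpha]\!]$.

It is a *weak update operator* if it satisfies success (U1), inertia (U2), consistency (U3), and monotonicity:

- **(Mon)** If $[\![\Phi]\!]\subseteq[\![\Psi]\!]$, then $[\![\Phi\diamond\alpha]\!]\subseteq[\![\Psi\diamond\alpha]\!]$.

Postulate (U8) does not require unions of available sets to be available. It implies (Mon), so every KM update is a weak update.

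## 4 Realizability of Update Operators

**Definition 4** (Update Realizability). *KM update is realizable* in $\mathbb E$ if $\mathbb E$ has a KM update operator.

If $\mathbb E$ is not proper, the operator that changes nothing is a KM update. The next theorem settles all other cases.

**Theorem 5.** *For a proper epistemic space $\mathbb E$, the following are equivalent:*

(I) *KM update is realizable in $\mathbb E$.*

(II) *There is a weak update operator for $\mathbb E$.*

(III) *$\mathbb E$ satisfies (ZR1), (ZR2) and:*

- **(ZU)** *For each non-empty $S\subseteq\Omega$ and each $\omega\notin S$ there is $\omega'\in S$ such that, for all $M\subseteq S$, if $M\cup\{\omega\}$ is available, then so is $M\cup\{\omega'\}$.*

Condition (ZU) says that each world excluded by an input has a substitute among the models of that input. The substitute must work whichever other models of the input the agent considers possible.

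**Example 6.** Call two worlds *compatible* if the set consisting of them is available. Suppose $\omega$ is compatible with two other worlds $x$ and $y$. Applying (ZU) to $S=\{x,y\}$ shows that $x$ and $y$ must be compatible.

Let $\Sigma=\{a,b\}$, and let the available sets be $\emptyset$, the singletons, and the model sets of the four literals. Revision is realizable. Update is not, because $a\bar b$ is compatible with both $ab$ and $\bar a\bar b$, and these two are incompatible.

Small sets $S$ do not suffice for testing (ZU). For $n\ge4$, let every set be available except $\Omega$ and one set $\Omega\setminus\{\omega\}$. Then (ZU) fails at $S=\Omega\setminus\{\omega\}$ and nowhere else.

We now define the operators that witness Theorem 5.

**Definition 7.** A *cycle hierarchy* on a finite non-empty set $X$ consists of a family of non-empty subsets of $X$, called *clusters*, and an *exit* $e(A)\in X$ for each cluster $A\ne X$. Two conditions must hold.

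1. The set $X$ and all singletons are clusters, and any two clusters are nested or disjoint.
2. If a cluster $C$ is not a singleton, its *children* (maximal proper subclusters) can be numbered $A_0,\dots,A_{k-1}$ so that $e(A_i)\in A_{i+1}$, with indices modulo $k$.

The maps $c_A=[A\to e(A)]$ are its *collapses*. The hierarchy is *binary* if $k=2$ throughout.

For $\omega\in C$, define a list $L(C,\omega)$ of the elements of the cluster $C$ by recursion. Put $L(\{\omega\},\omega)=(\omega)$. For larger $C$, rotate the numbering of the children so that $\omega\in A_0$, and concatenate:
$$L(C,\omega)=L(A_0,\omega)\;L(A_1,e(A_0))\;\cdots\;L(A_{k-1},e(A_{k-2})).$$
Thus one exhausts a cluster and then continues from its exit. For non-empty $S\subseteq X$, let $r_S(\omega)$ be the first element of $S$ in $L(X,\omega)$. This list starts with $\omega$, so $r_S$ is a retraction onto $S$.

**Definition 8.** A belief change operator $\diamond$ for $\mathbb E$ is a *hierarchical update operator* if there is a cycle hierarchy on $\Omega$ such that
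$$[\![\Psi\diamond\alpha]\!]=\begin{cases}r_{[\![\alpha]\!]}([\![\Psi]\!])&\text{if }\alpha\text{ is consistent},\\ \emptyset&\text{otherwise.}\end{cases}$$

**Example 9.** Write $1,2,3,4$ for $ab,a\bar b,\bar ab,\bar a\bar b$. Consider an agent who always has an opinion on $a$, so that the available sets are the subsets of $\{1,2\}$ and the subsets of $\{3,4\}$.

Take these two sets as the children of $\Omega$, with exits $3$ and $1$ respectively. The four lists are $1234$, $2134$, $3412$ and $4312$. Each $r_S$ preserves the space. For instance, updating $\{3,4\}$ by $b$ gives $\{3\}$.

**Theorem 10.** *For a proper epistemic space $\mathbb E$, the following are equivalent:*

(I) *KM update is realizable in $\mathbb E$.*

(II) *$\mathbb E$ satisfies (ZR1) and (ZR2), and all collapses of some cycle hierarchy on $\Omega$ preserve $\mathbb E$.*

(III) *There is a hierarchical update operator for $\mathbb E$.*

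A hierarchy has at most $2n-2$ collapses, so (II) gives a short certificate for the exponentially many instances of (ZU).

Hierarchical operators also have an axiomatic description. It uses determinism, as in the selection functions of Stalnaker (1968), and the first iteration postulate of Darwiche and Pearl (1997).

**Proposition 11.** *A belief change operator for a proper epistemic space is a hierarchical update operator if and only if it is a KM update operator satisfying:*

- **(Det)** *If $[\![\Psi]\!]$ is a singleton, then $[\![\Psi\diamond\alpha]\!]$ has at most one element.*
- **(DP1)** *If $\beta\models\alpha$, then $[\![(\Psi\diamond\alpha)\diamond\beta]\!]=[\![\Psi\diamond\beta]\!]$.*

Adding (Det) and (DP1) to the KM postulates therefore leaves realizability unchanged.

One might hope that a few simple hierarchies cover all spaces. However, every hierarchy can be imposed by the space alone.

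**Theorem 12.** *Fix a cycle hierarchy on an $m$-element set $X$, with retractions $r_S$. Let $\pi:\Omega\to X$ be a map whose fibres $\pi^{-1}(p)$ all have at least $2m+2$ elements. Then there is a proper epistemic space in which KM update is realizable and every KM update operator satisfies*
$$\pi([\![\Psi\diamond\alpha]\!])=r_S(\pi([\![\Psi]\!]))$$
*whenever $[\![\alpha]\!]=\pi^{-1}(S)$ and $\emptyset\ne S\subseteq X$.*

For example, let $\pi$ restrict worlds to a subsignature $\Sigma_0$ with $|\Sigma|\ge2|\Sigma_0|+2$. In the resulting space, all KM updates agree with the prescribed hierarchical update on inputs and conclusions over $\Sigma_0$.

## 5 Realizability of Distance-Based Update Operators

A *distance* is a symmetric map $d:\Omega\times\Omega\to\mathbb R_{\ge0}$ that vanishes exactly on the diagonal. The triangle inequality is not required.

**Definition 13.** A belief change operator $\diamond$ is a *distance-based update operator* if, for some distance $d$,
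$$[\![\Psi\diamond\alpha]\!]=\bigcup_{\omega\in[\![\Psi]\!]}\{x\in[\![\alpha]\!]\mid d(\omega,x)\le d(\omega,y)\text{ for all }y\in[\![\alpha]\!]\}.$$
It is a *linear update operator* if, for some linear order $\ll$ on $\Omega$,
$$[\![\Psi\diamond\alpha]\!]=\begin{cases}[\![\Psi]\!]&\text{if }[\![\Psi]\!]\subseteq[\![\alpha]\!],\\([\![\Psi]\!]\cap[\![\alpha]\!])\cup\min([\![\alpha]\!],\ll)&\text{otherwise.}\end{cases}$$

A linear update applies the linear revision of Sauerwald and Thimm to each world separately.

**Theorem 14.** *A proper epistemic space has a distance-based update operator if and only if it has a hierarchical update operator given by a binary hierarchy. Every operator of the latter kind is based on the path metric of a weighted tree with vertex set $\Omega$.*

The hierarchies in Theorems 10 and 14 can be found without backtracking.

**Corollary 15.** *Given explicit lists of the worlds and the available sets of a proper epistemic space, one can decide in polynomial time whether it has a KM update operator, and whether it has a distance-based one. In the positive cases one can compute a suitable hierarchy within the same bound.*

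The familiar operator of Forbus (1989), which uses the Hamming distance, tolerates almost no restriction of the space.

**Proposition 16.** *A proper epistemic space has an update operator based on the Hamming distance if and only if every proper subset of $\Omega$ is available.*

## 6 Consequences for the Relation of Update and Revision

Linear revision is realizable wherever revision is. For update, neither linear orders nor distances have this property.

**Proposition 17.** *For a proper epistemic space $\mathbb E$, each statement below implies the next. If $|\Sigma|\ge5$, none of the implications can be reversed.*

(I) *There is a linear update operator for $\mathbb E$.*

(II) *There is a distance-based update operator for $\mathbb E$.*

(III) *KM update is realizable in $\mathbb E$.*

(IV) *AGM revision is realizable in $\mathbb E$.*

The last gap can be quantified. Count proper spaces by their families of available sets. Let $R(n)$ be the number that admit AGM revision, and $U(n)$ the number that admit KM update.

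**Proposition 18.** *If KM update is realizable in a proper epistemic space, then the transposition of some two distinct worlds preserves the space. Moreover, as $n=2^{|\Sigma|}\to\infty$,*
$$R(n)^{1/4-o(1)}\le U(n)\le R(n)^{3/4+o(1)}.$$

Thus update requires two worlds that play identical roles in the family of available sets, whereas revision requires no symmetry.

## 7 Conclusion and Discussion

We have determined which epistemic spaces over a finite signature admit a KM update. We close by placing the results among earlier work.

**Realizability and Canonical Operators.** The realizability problem for epistemic spaces, and the idea of seeking canonical operators, come from Sauerwald and Thimm (2024). The closest work on update concerns propositional fragments. Creignou, Ktari, and Papini (2018) refine known operators so that their results stay in a fragment, and examine which postulates survive. Creignou, Haret, Papini, and Woltran (2018; 2026) prove representation theorems for Horn and other closed fragments. In those settings the inputs also lie in the fragment. Here the family of belief sets is arbitrary and the inputs are unrestricted. To our knowledge, the existence of update operators had not been characterized in this setting.

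**Cycle Hierarchies.** Repeatedly joining the vertices of a directed cycle is a classical technique. It underlies the branching algorithm of Chu and Liu (1965) and Edmonds (1967), and the hierarchy of cycles of Freidlin and Wentzell (1984). Bondar, Casas, and Volkov (2022) use iterated condensation to characterize automata in which every non-empty set of states is the image of a word. Our Lemma 21 uses a related construction under a stronger hypothesis. Together with Lemma 20, it shows that a monoid containing retractions onto all non-empty sets contains a system of them with $r_T\circ r_S=r_T$ for $T\subseteq S$.

**Iterated Update.** Guan et al. (2023) study update on states with weaker, state-dependent versions of (U4) and (U8). We do not claim that (ZU) is necessary under those versions. They also report that (DP1) conflicts with their postulates. Proposition 11 shows that no conflict arises when the underlying orders may be chosen freely.

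**Future Work and Open Problems.** Our construction needs finiteness, both to find cycles and to terminate. It also uses the complements of clusters as inputs. Realizability of update over infinite signatures, or with a restricted input language, is left open.

## A Supplementary Material

### A.1 Background and Auxiliary Lemmas

Besides Theorem 2, we use two published results.

**Soundness** (Katsuno and Mendelzon 1991). Suppose each world $\omega$ has a total preorder $\le_\omega$ whose only least element is $\omega$. Then the operation $(M,S)\mapsto\bigcup_{\omega\in M}\min(S,\le_\omega)$ on model sets satisfies (U1)–(U8). Our postulates mention only model sets, so hierarchical and distance-based update operators are KM update operators.

**Counting** (Kleitman 1969). Let $D(k)$ be the number of families of subsets of a $k$-element set that are closed under taking subsets. Then $\log_2D(k)=(1+o(1))\,b_k$, where $b_k=\binom{k}{\lfloor k/2\rfloor}$.

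Whenever (ZR1) holds, we fix states $\Psi_\omega$ with $[\![\Psi_\omega]\!]=\{\omega\}$.

**Lemma 19.** *Let $\diamond$ be a weak update operator for a proper space $\mathbb E$.*

(a) *$\mathbb E$ satisfies (ZR1) and (ZR2).*

(b) *For consistent $\alpha$, the sets $[\![\Psi_\omega\diamond\alpha]\!]$ are non-empty. Every map $f$ with $f(\omega)\in[\![\Psi_\omega\diamond\alpha]\!]$ for all $\omega$ is a retraction onto $[\![\alpha]\!]$ that preserves $\mathbb E$.*

(c) *If $\diamond$ is a KM update, then $[\![\Psi\diamond\alpha]\!]=\bigcup_{\omega\in[\![\Psi]\!]}[\![\Psi_\omega\diamond\alpha]\!]$.*

*Proof.* (a) For a consistent state $\Psi$, (U1) and (U3) give $[\![\Psi\diamond\varphi_{\{\omega\}}]\!]=\{\omega\}$. This proves (ZR1).

Now let $\Psi$ be any state and $M\subseteq[\![\Psi]\!]$. For $\omega\in M$, (U2) and (Mon) give $\{\omega\}=[\![\Psi_\omega\diamond\varphi_M]\!]\subseteq[\![\Psi\diamond\varphi_M]\!]$. With (U1) we obtain $[\![\Psi\diamond\varphi_M]\!]=M$, which proves (ZR2).

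(b) Non-emptiness is (U3), and $f$ is a retraction by (U1) and (U2). By (Mon), $f([\![\Psi]\!])\subseteq[\![\Psi\diamond\alpha]\!]$. Hence $f([\![\Psi]\!])$ is available by (ZR2).

(c) Use induction on the size of $[\![\Psi]\!]$. Sizes zero and one follow from (U2) and (U4). A larger available set is a union of two smaller available sets by (ZR2), so (U8) applies. ∎

**Lemma 20.** *Fix a cycle hierarchy on $X$ and a non-empty set $S\subseteq X$.*

(a) *If a cluster $B$ is disjoint from $S$, then $r_S\circ c_B=r_S$.*

(b) *The map $r_S$ is a composition, possibly empty, of collapses of clusters disjoint from $S$.*

(c) *If $\emptyset\neq T\subseteq S$, then $r_T\circ r_S=r_T$.*

*Proof.* (a) Let $A$ be the largest cluster that contains $B$ and is disjoint from $S$. It is a child of a cluster $C$ that meets $S$. Number the children of $C$ cyclically with $A_0=A$, and put
$$W=L(A_1,e(A_0))\cdots L(A_{k-1},e(A_{k-2})).$$
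For $\omega\in A$ we have
$$L(C,\omega)=L(A,\omega)\,W,\qquad L(C,e(A))=W\,L(A,e(A_{k-1})).$$
By the recursion, these lists are prefixes of $L(X,\omega)$ and $L(X,e(A))$ respectively. In both, the first element of $S$ is the first element of $S$ in $W$. So $r_S$ is constant on $A\cup\{e(A)\}$.

This set contains $B\cup\{e(B)\}$, because $e(B)\in A$ when $B\subsetneq A$. Since $c_B$ fixes all points outside $B$, (a) follows.

(b) Let $G$ be the set of all such compositions. Its members fix $S$ pointwise. We first show, by induction on clusters $C$ that meet $S$, that each $\omega\in C$ is sent into $S$ by some member of $G$.

For a singleton, use the identity. Otherwise number the children so that $\omega\in A_0$, and let $j$ be least such that $A_j$ meets $S$. Applying the collapses of $A_0,\dots,A_{j-1}$ in this order moves $\omega$ into $A_j$. The induction hypothesis for $A_j$ completes the step.

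Now choose $g\in G$ with $g^{-1}(S)$ as large as possible. If some $g(\omega)$ lay outside $S$, we could follow $g$ by a member of $G$ that sends $g(\omega)$ into $S$, and so enlarge the preimage. Hence $g(X)\subseteq S$. Therefore $g=r_S\circ g$, which equals $r_S$ by (a).

(c) A cluster disjoint from $S$ is disjoint from $T$. Factor $r_S$ by (b), and apply (a) to $T$. ∎

**The joining procedure.** Let $F$ be a monoid on $X$. Start with the partition of $X$ into singletons. A *cycle* of the current partition consists of $k\ge2$ distinct blocks $A_0,\dots,A_{k-1}$ and points $x_i\in A_{i+1}$ such that $[A_i\to x_i]\in F$, with indices modulo $k$.

As long as a cycle exists, choose one, set $e(A_i)=x_i$, and replace its blocks by their union. If the procedure reaches the partition $\{X\}$, then the blocks that have appeared form a cycle hierarchy whose collapses lie in $F$.

**Lemma 21.** *Whichever cycles are chosen, the following hold.*

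(a) *For every block $A$ and every $x\in A$, we have $[A\to x]\in F$.*

(b) *If $F$ contains a retraction onto every non-empty subset of $X$, the procedure reaches $\{X\}$.*

*Proof.* (a) For a singleton the map is the identity. Suppose (a) holds for the blocks of a cycle with union $C$, and let $x\in C$. Number the blocks so that $x\in A_{k-1}$. Then
$$[C\to x]=[A_{k-1}\to x]\circ[A_{k-2}\to x_{k-2}]\circ\cdots\circ[A_0\to x_0]\in F.$$

(b) Suppose there are at least two blocks. For a block $A$, take $x\in A$ and a retraction $f\in F$ onto $X\setminus A$. By (a),
$$[A\to f(x)]=f\circ[A\to x]\in F.$$
Draw an arrow from $A$ to the block containing $f(x)$. Every block has an arrow to a different block, so a cycle exists. Each step reduces the number of blocks. ∎

**Lemma 22.** *Let $u_0,\dots,u_{k-1}$ be $k\ge2$ distinct worlds such that every $[\{u_i\}\to u_{i+1}]$ preserves $\mathbb E$, with indices modulo $k$. Then the transposition of $u_i$ and $u_{i+1}$ preserves $\mathbb E$.*

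*Proof.* Let $\delta(u)$ be the number of available sets containing $u$. Replacing $u_i$ by $u_{i+1}$ maps the available sets containing $u_i$ but not $u_{i+1}$ injectively into those containing $u_{i+1}$ but not $u_i$. Thus $\delta(u_i)\le\delta(u_{i+1})$.

Going around the cycle forces equality, so each injection is a bijection. The transposition therefore exchanges these two families, and it fixes all other available sets. ∎

### A.2 Proofs

**Proof of Theorems 5 and 10.** We prove one cycle of implications through all the statements. Every KM update is a weak update, so 5(I) implies 5(II).

*5(II) implies 5(III).* Lemma 19 gives (ZR1) and (ZR2). For each non-empty $S$, it also gives a retraction $f$ onto $S$ that preserves $\mathbb E$. For $\omega\notin S$, put $\omega'=f(\omega)$. If $M\subseteq S$, then $f(M\cup\{\omega\})=M\cup\{\omega'\}$. This proves (ZU).

*5(III) implies 10(II).* Let $S$ be non-empty. Write $\Omega\setminus S=\{\omega_1,\dots,\omega_k\}$ and $S_i=S\cup\{\omega_1,\dots,\omega_i\}$. Apply (ZU) to $S_{i-1}$ and $\omega_i$ to obtain $\omega_i'\in S_{i-1}$.

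The map $g_i=[\{\omega_i\}\to\omega_i']$ sends available subsets of $S_i$ to available subsets of $S_{i-1}$. Hence $g_1\circ\cdots\circ g_k$ is a retraction onto $S$ that preserves $\mathbb E$. Lemma 21(b), applied to the monoid of maps preserving $\mathbb E$, yields the hierarchy.

*10(II) implies 10(III).* By Lemma 20(b), every $r_S$ preserves $\mathbb E$. By (ZR2), $\emptyset$ is available. So for each $\Psi$ and $\alpha$ we can choose a state with the model set required by Definition 8.

Finally, 10(III) implies the common statement (I) by soundness. ∎

**Proof of Proposition 11.** A hierarchical operator is a KM update by soundness, and it satisfies (Det) by definition. For consistent $\beta$, (DP1) follows from Lemma 20(c). For inconsistent $\beta$, both sides are empty.

Conversely, let $\diamond$ be a KM update satisfying (Det) and (DP1). For non-empty $S$, let $\rho_S(\omega)$ be the unique element of $[\![\Psi_\omega\diamond\varphi_S]\!]$. By Lemma 19, $\rho_S$ is a retraction onto $S$. By (DP1) and (U4),
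$$\rho_T\circ\rho_S=\rho_T\qquad(\emptyset\ne T\subseteq S).\tag{1}$$

Starting from the singletons, we join blocks while keeping the following invariant: for each block $A\ne\Omega$, the map $\rho_{\Omega\setminus A}$ is constant on $A$. Call its value $e(A)$. Then $c_A=\rho_{\Omega\setminus A}$, so (1) gives
$$\rho_S\circ c_A=\rho_S\qquad(S\neq\emptyset,\ S\cap A=\emptyset).\tag{2}$$

If there are at least two blocks, each $e(A)$ lies in another block. Hence there are distinct blocks $A_0,\dots,A_{k-1}$, with $k\ge2$, such that $e(A_i)\in A_{i+1}$ cyclically. Replace them by their union $C$.

If $C\ne\Omega$, then (2) shows that $\rho_{\Omega\setminus C}$ is constant on each $A_i\cup\{e(A_i)\}$. Consecutive sets of this form intersect, so the map is constant on $C$. The invariant is maintained, and we end with a cycle hierarchy.

By Lemma 20(b) and (2), its retractions satisfy $\rho_S\circ r_S=\rho_S$. The left side equals $r_S$, since $\rho_S$ fixes $S$. Thus $\rho_S=r_S$. Lemma 19(c), (U4) and (U1) now show that $\diamond$ is hierarchical. ∎

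**Proof of Theorem 12.** Put $t=m+1$ and consider vectors $v\in\mathbb N^X$. A *move* at a cluster $A\ne X$ is allowed if $v$ is non-zero somewhere on $A$. It sets the entries in $A$ to zero and adds one to the entry at $e(A)$. A *run* is a finite, possibly empty, sequence of moves starting from $(t,\dots,t)$. Let $V$ be the set of end vectors of runs.

For $M\subseteq\Omega$, let $\#M$ be the vector with entries $|M\cap\pi^{-1}(p)|$. Let $\mathbb E$ have one state for each $M$ such that $\#M\le v$ coordinatewise for some $v\in V$, with $M$ as its model set. This space is proper and satisfies (ZR1) and (ZR2).

*Step 1: update is realizable.* Define a hierarchy on $\Omega$ whose clusters are the singletons and the sets $\pi^{-1}(A)$, for clusters $A$ of $X$. Arrange the singletons of each fibre in a cycle. As the exit of $\pi^{-1}(A)$, take any world in $\pi^{-1}(e(A))$.

Suppose $\#M\le v\in V$. The collapse of a singleton does not increase $\#M$. The collapse of $\pi^{-1}(A)$ fixes $M$ if $M$ misses that set. Otherwise the move at $A$ is allowed at $v$, and its result bounds the count vector of the image of $M$. All collapses therefore preserve $\mathbb E$, and Theorem 10 applies.

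*Step 2: bounds on runs.* Call $p\in X$ *touched* if it belongs to a cluster at which the run has made a move. We claim that the end vector $v$ satisfies
$$v_p\le m\ \text{ for touched }p,\qquad v_p\le2m+1\ \text{ for all }p.\tag{3}$$
Put $y_p=v_p$ for touched $p$, and $y_p=v_p-t$ otherwise. Untouched entries never decrease, so $y\ge0$. It suffices to show that $\sum_py_p$ never exceeds the number of touched points.

Initially both are zero. A move at $A$ sets $y$ to zero on $A$ and adds one at $e(A)$. If $A$ contained an untouched point, the number of touched points grows by at least one, and the sum grows by at most one. Otherwise $y=v$ held on $A$, so the move removes at least one from the sum before adding one. This proves (3).

*Step 3: the hierarchy is forced.* Let $\diamond$ be a KM update and $[\![\alpha]\!]=\pi^{-1}(S)$ with $S\ne\emptyset$. Take $\omega\in\Omega$ and $\omega'\in[\![\Psi_\omega\diamond\alpha]\!]$. Put $i=\pi(\omega)$ and $j=\pi(\omega')\in S$. By Lemma 19(b) and (c), it suffices to prove $j=r_S(i)$.

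For $i\in S$ this follows from (U2). Suppose, for a contradiction, that $i\notin S$ and $j\ne r_S(i)$.

Call a run *$S$-avoiding* if it touches no point of $S$. Let $q$ be the largest final entry at $j$ over all such runs. The empty run and (3) give $t\le q\le2m+1$.

Put $Y=r_S^{-1}(j)$, so that $Y\cap S=\{j\}$ and $i\notin Y$. By Lemma 20(a), for each cluster $A$ disjoint from $S$, the set $A\cup\{e(A)\}$ is either contained in $Y$ or disjoint from $Y$. Take an $S$-avoiding run attaining $q$, and delete all moves of the second kind. The entries in $Y$ evolve as before, so the remaining moves are still allowed. We obtain $v\in V$ with $v_j=q$ and $v_p=t$ for all $p\notin Y$.

Choose $N\subseteq\pi^{-1}(S)\setminus\{\omega'\}$ with $q$ worlds in the fibre of $j$ and $t$ worlds in the fibre of each other point of $S$. This is possible because $q\le2m+1$. Since $\#(N\cup\{\omega\})\le v$, the set $N\cup\{\omega\}$ is available. Lemma 19(b), with $f(\omega)=\omega'$, shows that $N\cup\{\omega'\}$ is available too.

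Consequently some run ends in a vector $v'$ with $v'_j\ge q+1$ and $v'_p\ge t>m$ for all $p\in S$. By (3), this run is $S$-avoiding. That contradicts the choice of $q$. ∎

**Proof of Theorem 14.** Let $\diamond$ be based on a distance $d$. Run the joining procedure for the monoid of maps preserving $\mathbb E$. We show that a cycle of length two exists whenever there are at least two blocks, regardless of earlier choices.

Among all pairs of worlds in different blocks, choose $x\in A$ and $y\in B$ minimizing $d(x,y)$. Then $y$ is a nearest world to $x$ in $\Omega\setminus A$. Lemma 19(b) gives a preserving retraction $f$ onto $\Omega\setminus A$ with $f(x)=y$. By Lemma 21(a), the map $[A\to y]=f\circ[A\to x]$ preserves $\mathbb E$. Since $d$ is symmetric, the same argument applies to $[B\to x]$.

Always joining such a pair yields a binary hierarchy whose collapses preserve $\mathbb E$. It gives a hierarchical operator as in the proof of Theorem 10.

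Conversely, take a binary hierarchy. For each cluster $C$ with children $A$ and $B$, join $e(B)\in A$ to $e(A)\in B$ by an edge of weight $n^{|C|}$. By induction, the edges belonging to $C$ and its subclusters form a spanning tree of $C$. Let $d$ be the path metric of the resulting tree on $\Omega$.

We show by induction on $C$ that $L(C,\omega)$ lists $C$ by strictly increasing distance from $\omega$. This is trivial for singletons. Otherwise let $\omega$ lie in the child $A$, so that $L(C,\omega)=L(A,\omega)\,L(B,e(A))$. For $x\in A$ and $y\in B$,
$$d(\omega,x)\le(n-1)n^{|A|}<n^{|C|}\le d(\omega,y)=d(\omega,e(A))+d(e(A),y).$$
The induction hypotheses for $A$ and $B$ give the claim. Hence $r_S(\omega)$ is the unique nearest element of $S$ to $\omega$. ∎

**Proof of Corollary 15.** First check (ZR1) and (ZR2), and reject if either fails. For (ZR2) it suffices to test deletions of single worlds.

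Then run the joining procedure for the maps preserving $\mathbb E$. There are at most $n-1$ steps. Each tests at most $n^2$ maps $[A\to x]$ against the listed sets and looks for a directed cycle.

If the procedure reaches $\{\Omega\}$, update is realizable by Theorem 10. If update is realizable, the procedure reaches $\{\Omega\}$ by Lemmas 19(b) and 21(b). For distance-based update, allow only cycles of length two. The proof of Theorem 14 shows that this variant is correct. ∎

**Proof of Proposition 16.** Suppose all proper subsets of $\Omega$ are available. The Hamming update of an available set $M$ by $\alpha$ equals $M$ if $M\subseteq[\![\alpha]\!]$. Otherwise it is a subset of $[\![\alpha]\!]\ne\Omega$. In both cases it is available.

Conversely, suppose the operator exists. For $n=2$, Lemma 19(a) gives the claim, so let $n\ge4$. Updating $\{\omega\}$ by $\varphi_{\Omega\setminus\{\omega\}}$ yields all Hamming neighbours of $\omega$. By Lemma 19(b), $[\{\omega\}\to x]$ preserves $\mathbb E$ for each neighbour $x$. By Lemma 22, so does each transposition of neighbours.

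The hypercube is connected, so these transpositions generate all permutations of $\Omega$. With (ZR1) and (ZR2), it follows that the available sets are exactly those of size at most $s$, for some $s\ge1$.

If $s\le n-2$, choose a set of size $s$ that contains $\omega$ and omits two of its neighbours. Its update by $\varphi_{\Omega\setminus\{\omega\}}$ has at least $s+1$ elements, a contradiction. Hence $s\ge n-1$. ∎

**Proof of Proposition 17.** A linear update for $\omega_1\ll\dots\ll\omega_n$ is based on the distance with $d(\omega_i,\omega_j)=i+j$ for $i\ne j$. So (I) implies (II). Soundness shows that (II) implies (III). Theorems 5 and 2 show that (III) implies (IV). Now let $|\Sigma|\ge5$.

*(II) does not imply (I).* Fix an atom $a$, and let the available sets be the subsets of $[\![a]\!]$ and the subsets of $[\![\neg a]\!]$. Take any binary hierarchy with these two halves as the children of $\Omega$. The collapse of a cluster properly inside a half keeps every world in its half. The collapse of a half sends each available set to itself or to a singleton. All collapses thus preserve the space, and Theorem 14 gives (II).

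Given a linear order, let $x$ be its least world. Let $y,z$ be distinct worlds in the other half. The linear update of $\{y,z\}$ by $\varphi_{\{x,y\}}$ is $\{x,y\}$, which is unavailable.

*(III) does not imply (II).* On $X=\mathbb Z/3\mathbb Z$, take the hierarchy whose only clusters are $X$ and the singletons, with $e(\{p\})=p+1$. Since $n\ge32$, there is a map $\pi:\Omega\to X$ with fibres of size at least $8$. Consider the space given by Theorem 12.

Suppose it had an update based on $d$. Choose $x,y$ in different fibres with $d(x,y)$ minimal. Then $y$ is a nearest world to $x$ outside the fibre of $x$. Theorem 12, with $S=X\setminus\{\pi(x)\}$, gives $\pi(y)=\pi(x)+1$. Symmetry gives $\pi(x)=\pi(y)+1$. These equations are incompatible modulo $3$.

*(IV) does not imply (III).* For distinct worlds $x,\omega,y$, let the available sets be $\emptyset$, the singletons, $\{x,\omega\}$ and $\{\omega,y\}$. Then (ZR1) and (ZR2) hold, while (ZU) fails as in Example 6. ∎

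**Proof of Proposition 18.** Take a hierarchy as in Theorem 10(II), and a minimal cluster with more than one element. Its children are singletons forming a cycle, so Lemma 22 gives the transposition.

For the bounds, let $n\ge4$. Taking all sets of size less than $n/2$, together with any family of sets of size $n/2$, satisfies (ZR1) and (ZR2). Thus $2^{b_n}\le R(n)\le D(n)$, and $\log_2R(n)=(1+o(1))\,b_n$. Since $b_{n-2}=(1/4+o(1))\,b_n$, it suffices by Kleitman's theorem to prove
$$2^{b_{n-2}}\le U(n)\le n^2D(n-2)^3.$$

For the upper bound, suppose the transposition of $x$ and $y$ preserves the space. The available sets are then determined by three families of sets $M\subseteq\Omega\setminus\{x,y\}$: those with $M$ available, those with $M\cup\{x\}$ available, and those with $M\cup\{x,y\}$ available. Each family is closed under subsets, and there are fewer than $n^2$ choices of $x,y$.

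For the lower bound, fix distinct $x,y$. Make available all sets of size at most $n/2$, together with any family of sets of size $n/2+1$ that contain both $x$ and $y$. There are $2^{b_{n-2}}$ choices. We check that each admits the linear update for an order beginning with $x,y$.

Linear update never increases size, so only an available set $M$ of size $n/2+1$ needs attention. If at least two worlds of $M$ falsify the input, the result has size at most $n/2$. Otherwise $x$ or $y$ satisfies the input. The least model of the input then lies in $\{x,y\}\subseteq M$, so the result is a subset of $M$ and is available. ∎
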